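\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{restated}{Theorem 1}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bfq}{\mathbf{q}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfpsi}{\boldsymbol{\psi}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\title{Stable Forward Propagation for OT-Transformers:\\ A Two-Step Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

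\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the stable forward propagation theorem of Kan, Li, Zhang, Sahai, Osher and Katsoulakis for Transformers with optimal transport regularization. The proof adds a constant to the velocity of an optimal trajectory and then takes one inner product. It uses no Hamilton--Jacobi--Bellman equation, no maximum principle and no information about the shape of the trajectories. It also proves more. The hypothesis $\lambda>TL^2$ on the regularization strength can be removed, together with the factor $(1-TL^2/\lambda)^{-1}$ in the bound. For linear and softmax output layers and $\lambda\ge TL^2$, that factor improves to $(1+TL^2/\lambda)^{-1}$, which is attained in regression.
\end{abstract}

\section{Introduction}\label{sec:intro}

Transformers~\cite{vaswani} can serve as the velocity field of a dynamical system, and their training then becomes a control problem. The OT-Transformer~\cite{kan-early,kan} is a model of this kind. It is trained with an optimal transport (OT) penalty on the kinetic energy of the hidden state.

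The main theorem of Kan et al.~\cite[Theorem~2]{kan} states that the optimally trained model has \emph{stable forward propagation}, a notion that goes back to~\cite{haber}. Let $T$ be the terminal time, $\lambda$ the weight of the penalty, and $L$ the operator norm of the output layer weights. If $\lambda>TL^2$, then the outputs $\tilde\bfy_1,\tilde\bfy_2$ for two input-target pairs $(\bfx_1(0),\bfy_1)$ and $(\bfx_2(0),\bfy_2)$ obey
\begin{equation}\label{eq:original}
\|\tilde\bfy_1-\tilde\bfy_2\|\le\Big(1-\frac{TL^2}{\lambda}\Big)^{-1}\Big(L\|\bfx_1(0)-\bfx_2(0)\|+\frac{TL^2}{\lambda}\|\bfy_1-\bfy_2\|\Big).
\end{equation}
Their robustness and generalization bounds rest on this estimate. Its proof passes through a Hamilton--Jacobi--Bellman (HJB) equation, the Pontryagin maximum principle, and two propositions showing that optimal trajectories are straight and do not cross.

We show that none of these tools is needed. Table~\ref{tab:compare} compares the two arguments. Our main result is Theorem~\ref{thm:stable}, which reads informally as follows.

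\begin{theorem*}[Stable Forward Propagation]
For every $\lambda>0$, the optimally trained model satisfies~\eqref{eq:original} with the factor $(1-TL^2/\lambda)^{-1}$ deleted.
\end{theorem*}

\begin{table}[h]
\centering
\caption{Ingredients of the two proofs.}\label{tab:compare}
\vspace{0.5em}
\small
\begin{tabular}{@{}p{0.17\textwidth}p{0.39\textwidth}p{0.36\textwidth}@{}}
\toprule
\textbf{Step} & \textbf{Kan et al.~\cite{kan}} & \textbf{This paper}\\
\midrule
Terminal state & HJB equation, maximum principle, straight and non-crossing trajectories & Add a constant to the velocity\\[0.3em]
Estimate & Absorb a term, using $\lambda>TL^2$ & Drop a nonnegative term\\[0.3em]
Softmax layer & Cited convexity and Lipschitz bound & $\log$ has slope at least $1$ on $(0,1]$\\
\bottomrule
\end{tabular}
\end{table}

This paper makes three contributions.
\begin{itemize}
\item \textbf{A simpler proof.} We prove~\eqref{eq:original}, in a stronger form, in the two short steps of Appendix~\ref{app:stable}. The assumptions are checked from scratch in Appendix~\ref{app:assumptions}, and no result of~\cite{kan} is used. Both steps use classical devices, which we credit in Appendix~\ref{app:related}.
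\item \textbf{Sharp constants.} Keeping the dropped term turns the minus sign in the leading factor of~\eqref{eq:original} into a plus sign, for both output layers considered in~\cite{kan}.
\item \textbf{The role of the target.} The optimal velocity analyzed in~\cite{kan} depends on the target $\bfy$. The same two steps give the form of the estimate that holds when this dependence is forbidden.
\end{itemize}

\section{Background}\label{sec:background}
This section fixes the notation and recalls the model of~\cite{kan}.

\paragraph{Notation.} A hidden state with $n$ tokens of dimension $d$ is a $d\times n$ matrix. We write it as a vector $\bfx\in\R^{dn}$, so that the Frobenius norm becomes the Euclidean norm $\|\cdot\|$. Gradients are taken in the state variable. We set $\tau=T/\lambda$ throughout.

\paragraph{OT-Transformers.} An embedded input $\bfx_0$ evolves by
\begin{equation}\label{eq:ode}
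\dot\bfx(t)=f(\bfx(t),t)\quad\text{for } t\in[0,T],\qquad \bfx(0)=\bfx_0,
\end{equation}
where, in practice, $f$ is a composition of Transformer blocks. The model returns $\tilde\bfy=g_o(\bfx(T))$. Its loss against a target $\bfy\in\R^c$ is $G(\bfx(T),\bfy)$.

\paragraph{Output Layers.} The output layers in~\cite{kan} have the form $g_o(\bfx)=\sigma(\bfpsi\bfx)$, where $\bfpsi\in\R^{c\times dn}$ has operator norm $L$. In regression, $\sigma$ is the identity and $G(\bfx,\bfy)=\frac12\|\bfpsi\bfx-\bfy\|^2$. In classification and next-token prediction, $\sigma$ is the softmax map $\sigma(\bfa)_k=e^{a_k}/\sum_j e^{a_j}$, the target is a probability vector, and $G(\bfx,\bfy)=\log\sum_j e^{(\bfpsi\bfx)_j}-\ip{\bfy}{\bfpsi\bfx}$ is the cross-entropy. In both cases
\begin{equation}\label{eq:grad}
\nabla G(\bfx,\bfy)=\bfpsi^\top\big(\sigma(\bfpsi\bfx)-\bfy\big).
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}
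We state the results here and prove them in Appendix~\ref{app:proofs}.

\paragraph{Assumptions.} We use the following conditions.
\begin{itemize}
\item[(A1)] $G(\cdot,\bfy)$ is convex and differentiable for each target $\bfy$.
\item[(A2)] The maps $g_o$ and $\bfy\mapsto\nabla G(\bfx,\bfy)$, for each $\bfx$, are $L$-Lipschitz.
\item[(A3)] $\nabla G(\cdot,\bfy)$ is Lipschitz, uniformly in $\bfy$.
\end{itemize}
All three are used in~\cite[Appendices~F.1 and~F.7]{kan}, where in addition $G(\cdot,\bfy)$ is $C^2$ and the constant in (A3) is $L^2$. They hold for both output layers above. Our stability proof needs only (A1) and (A2).

\paragraph{Non-parametric Formulation.} As in~\cite{kan}, the output layer is fixed and the velocity ranges over functions, with no parametric constraint. The training problem is
\begin{equation}\label{eq:training}
\min_f\ \E_{(\bfx_0,\bfy)}\,J_\bfy[\bfx]\quad\text{subject to~\eqref{eq:ode}},\qquad
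J_\bfy[\bfx]=G(\bfx(T),\bfy)+\frac\lambda2\int_0^T\|\dot\bfx(t)\|^2\,dt.
\end{equation}
An \emph{optimal trajectory} for $(\bfx_0,\bfy)$ is a minimizer of $J_\bfy$ among absolutely continuous paths starting at $\bfx_0$. Let $\Phi_\bfy(\bfx,t)$ be the infimum of the same cost over paths on $[t,T]$ starting at $\bfx$.

The trained model in~\cite[Appendix~F.3]{kan} is the flow of $f^*=-\nabla\Phi_\bfy/\lambda$, which sends each pair along its optimal trajectory. The bound~\eqref{eq:original} is a statement about these trajectories. Since $f^*$ depends on $\bfy$, we allow this dependence in~\eqref{eq:training}. We call a velocity \emph{admissible} if it is continuous in $(\bfx,t,\bfy)$ and uniformly Lipschitz in $\bfx$.

\paragraph{Well-posedness of Training Problem.} For completeness, we confirm that this model exists and solves~\eqref{eq:training}. This corresponds to the case $\lambda>0$ of the separate result~\cite[Theorem~1]{kan}. It plays no part in the proof of Theorem~\ref{thm:stable}.

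\begin{prop}\label{prop:wellposed}
Assume (A1)--(A3) and $\lambda>0$. Every pair has a unique optimal trajectory. The velocity $f^*=-\nabla\Phi_\bfy/\lambda$ is admissible and generates all of them. If $\Phi_\bfy(\bfx_0,0)$ is integrable, an admissible velocity solves~\eqref{eq:training} exactly when it generates the optimal trajectory for almost every pair.
\end{prop}

\paragraph{Stable Forward Propagation.} We now state the main result.

\begin{theorem}\label{thm:stable}
Assume (A1), (A2) and $\lambda>0$. For $i=1,2$, let $\bfx_i$ be an optimal trajectory for $(\bfx_i(0),\bfy_i)$, and let $\tilde\bfy_i=g_o(\bfx_i(T))$. Then
\begin{equation}\label{eq:main}
\|\tilde\bfy_1-\tilde\bfy_2\|\le L\|\bfx_1(0)-\bfx_2(0)\|+\frac{TL^2}{\lambda}\|\bfy_1-\bfy_2\|.
\end{equation}
In particular, \eqref{eq:original} holds whenever $\lambda>TL^2$.
\end{theorem}

The proof is in Appendix~\ref{app:stable}. The idea is that adding a constant to the velocity changes the kinetic energy by an amount that depends on the path only through its endpoints. Optimality therefore gives an equation between the endpoints, whatever the path does in between. When two such equations are subtracted, convexity gives the nonlinear term a favorable sign. The threshold in~\cite{kan} comes from bounding this term in norm.

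\paragraph{Sharp Constants.} For the two standard output layers, the favorable term improves the bound.

\begin{theorem}\label{thm:sharp}
In Theorem~\ref{thm:stable}, take either output layer of Section~\ref{sec:background} and suppose $\lambda\ge TL^2$. Then
\begin{equation}\label{eq:sharp}
\|\tilde\bfy_1-\tilde\bfy_2\|\le\Big(1+\frac{TL^2}{\lambda}\Big)^{-1}\Big(L\|\bfx_1(0)-\bfx_2(0)\|+\frac{TL^2}{\lambda}\|\bfy_1-\bfy_2\|\Big).
\end{equation}
For regression, neither coefficient can be lowered.
\end{theorem}

\paragraph{Distributional Robustness.} Fix a target, and let $\mathbf T$ be the map from inputs to outputs. By~\eqref{eq:main}, it is $L$-Lipschitz. Pushing a coupling of $\mu$ and $\nu$ forward by $(\mathbf T,\mathbf T)$ gives
\[
W_p(\mathbf T_\sharp\mu,\mathbf T_\sharp\nu)\le L\,W_p(\mu,\nu)\qquad\text{for all } p\ge1 \text{ and } \lambda>0,
\]
where $W_p$ is the Wasserstein distance for the Euclidean norm. By equivalence of norms, this recovers~\cite[Theorem~3]{kan} without its restriction on $\lambda$.

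\paragraph{Target-independent Velocities.} A deployed network does not see the target. One may therefore also read~\eqref{eq:training} as a minimization over velocities that do not depend on $\bfy$. Our method covers this reading as well.

\begin{prop}\label{prop:blind}
Take either output layer of Section~\ref{sec:background}, with $\lambda>0$ and $\E\|\bfy\|<\infty$. Let $f$ minimize~\eqref{eq:training}, with finite cost, among admissible velocities independent of $\bfy$. For all inputs outside a set of probability zero, its outputs satisfy~\eqref{eq:main} with $\bfy_i$ replaced by $\E[\bfy\mid\bfx_0=\bfx_i(0)]$. Without this replacement, even~\eqref{eq:original} can fail.
\end{prop}

When the target is a function of the input, the replacement changes nothing.

\section{Discussion and Summary}
Stable forward propagation follows from one variation of the cost and the monotonicity of a convex gradient. It holds at every positive regularization strength. Like the theorem of~\cite{kan}, our results concern exact minimizers of the non-parametric problem. They do not by themselves bound the Lipschitz constant of a finite Transformer trained by gradient methods.

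\appendix

\section{Related Work}\label{app:related}

\paragraph{Stability of Transformers.} Kinetic energy penalties for neural networks appear in~\cite{finlay,karkar}. The OT-Transformer was introduced in~\cite{kan-early}. The estimate~\eqref{eq:original} is due to~\cite{kan}, as is the plan of subtracting two copies of the endpoint equation~\eqref{eq:endpoint} below. We differ in how that equation is obtained and in how the difference is estimated. Later work derives other stability bounds from layer normalization~\cite{kan-ln} or from compactness~\cite{akman}. The latter paper names the threshold on $\lambda$ as a hypothesis on which~\cite{kan} relies. We know of no other published proof of~\eqref{eq:original}.

\paragraph{Proximal Maps.} Equation~\eqref{eq:endpoint} says that the terminal state is a proximal point of the loss. The link between proximal maps and Hamilton--Jacobi equations is well known; see, for example,~\cite{osher}. One could thus assemble a proof from the Hopf--Lax formula~\cite[Section~3.3]{evans} and the nonexpansiveness of proximal maps, due to Minty~\cite{minty} and Moreau~\cite{moreau}. Our second step is the standard argument for nonexpansiveness, written out with a varying target. Our first step bypasses the Hopf--Lax formula, since it needs neither the minimizing path nor the minimal value. It is a classical free-endpoint variation~\cite{gelfand}, with linear test functions only. The proof of Proposition~\ref{prop:wellposed} is a standard verification argument.

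\paragraph{The Softmax Map.} Lemma~\ref{lem:softmax} is the known co-coercivity of softmax~\cite{gao}, and the best constant is given in~\cite{nair}. The proof we include is the usual argument through strong convexity of the negative entropy.

\section{Proofs of Theorems}\label{app:proofs}
Appendices~\ref{app:assumptions} and~\ref{app:stable} contain the whole proof of the main theorem and can be read on their own.

\subsection{Assumptions and Justification}\label{app:assumptions}
One inequality verifies (A1)--(A3) for both output layers.

\begin{lemma}\label{lem:softmax}
If $\sigma$ is the identity or softmax, then $\|\sigma(\bfa)-\sigma(\bfb)\|^2\le\ip{\sigma(\bfa)-\sigma(\bfb)}{\bfa-\bfb}$ for all $\bfa,\bfb\in\R^c$.
\end{lemma}

\begin{proof}
The identity gives equality. For softmax, let $\bfp=\sigma(\bfa)$ and $\bfq=\sigma(\bfb)$. The numbers $a_k-b_k$ and $\log p_k-\log q_k$ differ by a constant independent of $k$, and $\sum_k(p_k-q_k)=0$. Since $\log$ has slope at least $1$ on $(0,1]$,
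\[
\ip{\bfp-\bfq}{\bfa-\bfb}=\sum_k(p_k-q_k)(\log p_k-\log q_k)\ge\sum_k(p_k-q_k)^2.\qedhere
\]
\end{proof}

Thus $\sigma$ is monotone and, by Cauchy--Schwarz, $1$-Lipschitz. By~\eqref{eq:grad}, $\nabla G(\cdot,\bfy)$ is monotone, which is (A1). Conditions (A2) and (A3) follow from~\eqref{eq:grad} and $g_o(\bfx)=\sigma(\bfpsi\bfx)$, because $\bfpsi$ and $\bfpsi^\top$ have norm $L$.

\subsection{Well-posedness of Training Problem}\label{app:wellposed}

\begin{proof}[Proof of Proposition~\ref{prop:wellposed}]
We suppress $\bfy$ where possible. For $s\ge0$, the function $\bfz\mapsto sG(\bfz)+\frac12\|\bfz-\bfx\|^2$ is strongly convex. It therefore has exactly one critical point $\bfz=P_s(\bfx)$, characterized by $\bfz+s\nabla G(\bfz)=\bfx$.

Put $\bfz=P_\tau(\bfx_0)$ and $\bfu=-\nabla G(\bfz)/\lambda$, so that $\bfz=\bfx_0+T\bfu$. For any path of finite cost from $\bfx_0$, convexity gives $G(\bfx(T))\ge G(\bfz)-\lambda\int_0^T\ip{\bfu}{\dot\bfx-\bfu}\,dt$. Completing the square,
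\[
J[\bfx]\ge G(\bfz)+\frac{\lambda T}2\|\bfu\|^2+\frac\lambda2\int_0^T\|\dot\bfx-\bfu\|^2\,dt.
\]
The first two terms are the cost of the line $\bfx_0+t\bfu$, so this line is the unique optimal trajectory. With $s=(T-t)/\lambda$, it equals $\bfz+s\nabla G(\bfz)$. Hence it is generated by the velocity $-\nabla G(P_s(\bfx))/\lambda$.

This velocity is admissible. Let $\bfz$ and $\bfz'$ be the critical points for $(\bfx,s,\bfy)$ and $(\bfx',s',\bfy')$. Subtract their equations and take the inner product with $\bfz-\bfz'$. Monotonicity of $\nabla G(\cdot,\bfy)$ gives
\[
\|\bfz-\bfz'\|\le\|\bfx-\bfx'\|+\|s\nabla G(\bfz',\bfy)-s'\nabla G(\bfz',\bfy')\|.
\]
So $P$ is jointly continuous and $1$-Lipschitz in $\bfx$, and (A2) and (A3) give admissibility.

This velocity also equals $f^*$. By the argument above on $[t,T]$, the optimal paths from $\bfx$ and $\bfx+\bfh$ end at $\bfz=P_s(\bfx)$ and $\bfz'=P_s(\bfx+\bfh)$. Translating each path to the other's starting point shows that
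\[
G(\bfz')-G(\bfz'-\bfh)\le\Phi(\bfx+\bfh,t)-\Phi(\bfx,t)\le G(\bfz+\bfh)-G(\bfz).
\]
Both bounds are $\ip{\nabla G(\bfz)}{\bfh}+O(\|\bfh\|^2)$, so $\nabla\Phi(\bfx,t)=\nabla G(P_s(\bfx))$.

The last claim follows by taking expectations in $J_\bfy[\bfx]\ge\Phi_\bfy(\bfx_0,0)$, since $f^*$ attains equality for every pair.
\end{proof}

\subsection{Stable Forward Propagation}\label{app:stable}

\begin{restated}
Assume (A1), (A2) and $\lambda>0$. For $i=1,2$, let $\bfx_i$ be an optimal trajectory for $(\bfx_i(0),\bfy_i)$, and let $\tilde\bfy_i=g_o(\bfx_i(T))$. Then
\[
\|\tilde\bfy_1-\tilde\bfy_2\|\le L\|\bfx_1(0)-\bfx_2(0)\|+\frac{TL^2}{\lambda}\|\bfy_1-\bfy_2\|.
\]
In particular, \eqref{eq:original} holds whenever $\lambda>TL^2$.
\end{restated}

\begin{proof}
\emph{Step 1: add a constant to the velocity.} Let $\bfx$ be a path of finite cost, and let $\bfz=\bfx(T)$. Since $\int_0^T\dot\bfx\,dt=\bfz-\bfx(0)$, replacing $\bfx(t)$ by $\bfx(t)+t\bfv$ changes $J_\bfy$ by
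\begin{equation}\label{eq:variation}
G(\bfz+T\bfv,\bfy)-G(\bfz,\bfy)+\lambda\ip{\bfz-\bfx(0)}{\bfv}+\frac{\lambda T}{2}\|\bfv\|^2.
\end{equation}
If $\bfx$ is optimal, this function of $\bfv\in\R^{dn}$ is smallest at $\bfv=0$. Its gradient vanishes there, which means
\begin{equation}\label{eq:endpoint}
\bfz+\tau\nabla G(\bfz,\bfy)=\bfx(0).
\end{equation}

\emph{Step 2: take one inner product.} Let $\bfz_i=\bfx_i(T)$. Subtracting the two instances of~\eqref{eq:endpoint} gives
\[
\bfz_1-\bfz_2+\tau\big[\nabla G(\bfz_1,\bfy_1)-\nabla G(\bfz_2,\bfy_1)\big]
=\bfx_1(0)-\bfx_2(0)+\tau\big[\nabla G(\bfz_2,\bfy_2)-\nabla G(\bfz_2,\bfy_1)\big].
\]
Take the inner product with $\bfz_1-\bfz_2$. The left bracket contributes a nonnegative amount, because the gradient of a convex function is monotone. The right bracket has norm at most $L\|\bfy_1-\bfy_2\|$ by (A2). Cauchy--Schwarz now gives
\[
\|\bfz_1-\bfz_2\|\le\|\bfx_1(0)-\bfx_2(0)\|+\tau L\|\bfy_1-\bfy_2\|.
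\]
Since $g_o$ is $L$-Lipschitz, \eqref{eq:main} follows. If $\lambda>TL^2$, then $(1-TL^2/\lambda)^{-1}\ge1$, so~\eqref{eq:original} follows too.
\end{proof}

\subsection{Sharp Constants}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $\bfp=\tilde\bfy_1-\tilde\bfy_2$ and $\bfw=\bfx_1(0)-\bfx_2(0)+\tau\bfpsi^\top(\bfy_1-\bfy_2)$. We may assume $\bfp\ne0$. By~\eqref{eq:grad} and~\eqref{eq:endpoint}, we have $\bfz_1-\bfz_2=\bfw-\tau\bfpsi^\top\bfp$. Lemma~\ref{lem:softmax} then gives
\[
\|\bfp\|^2\le\ip{\bfpsi^\top\bfp}{\bfz_1-\bfz_2}\le\|\bfpsi^\top\bfp\|\,\|\bfw\|-\tau\|\bfpsi^\top\bfp\|^2.
\]
With $r=\|\bfpsi^\top\bfp\|/\|\bfp\|\in[0,L]$, this becomes
\[
\|\bfp\|\le\frac{r}{1+\tau r^2}\|\bfw\|\le\frac{L}{1+\tau L^2}\|\bfw\|.
\]
The last inequality holds because $r/(1+\tau r^2)$ increases on $[0,\tau^{-1/2}]$, and $L\le\tau^{-1/2}$. The triangle inequality for $\bfw$ yields~\eqref{eq:sharp}.

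In scalar regression with $\bfpsi=L$, equation~\eqref{eq:endpoint} gives $\tilde y=(Lx(0)+\tau L^2y)/(1+\tau L^2)$. Varying $x(0)$ and $y$ separately shows that both coefficients are attained.
\end{proof}

\subsection{Target-independent Velocities}\label{app:blind}

\begin{proof}[Proof of Proposition~\ref{prop:blind}]
We repeat Step~1 with a vector that depends on the input. Let $S_t$ be the flow of $f$. By the Picard--Lindel\"of theorem and Gr\"onwall's inequality, $S_t$ is a bi-Lipschitz bijection, uniformly in $t\in[0,T]$. Let $\bfv:\R^{dn}\to\R^{dn}$ be bounded and Lipschitz, and set
\[
S_t^\varepsilon=S_t+\varepsilon t\bfv=(\mathrm{id}+\varepsilon t\,\bfv\circ S_t^{-1})\circ S_t.
\]
For small $|\varepsilon|$, the map $\varepsilon t\,\bfv\circ S_t^{-1}$ is $\frac12$-Lipschitz. By the contraction principle, $S_t^\varepsilon$ is again a uniformly bi-Lipschitz bijection. It is the flow of the admissible, target-independent velocity defined by $f^\varepsilon(S_t^\varepsilon(\bfx),t)=f(S_t(\bfx),t)+\varepsilon\bfv(\bfx)$.

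Write $\bfz=S_T(\bfx_0)$. By~\eqref{eq:variation} and (A3), passing from $f$ to $f^\varepsilon$ changes the objective by
\[
\varepsilon\lambda\,\E\ip{\bfz-\bfx_0+\tau\nabla G(\bfz,\bfy)}{\bfv(\bfx_0)}+O(\varepsilon^2).
\]
The expectation exists, because finite cost makes $\bfz-\bfx_0$ and $\sigma(\bfpsi\bfz)-\bfy$ square integrable. By optimality it vanishes for every bounded Lipschitz $\bfv$. Hence $\E[\bfz-\bfx_0+\tau\nabla G(\bfz,\bfy)\mid\bfx_0]=0$ almost surely. Now $\bfz$ is a function of $\bfx_0$, and~\eqref{eq:grad} is affine in $\bfy$. So~\eqref{eq:endpoint} holds almost surely with $\E[\bfy\mid\bfx_0]$ in place of $\bfy$, and Step~2 applies unchanged.

For the last claim, take scalar regression with $\bfpsi=T=1$ and $\lambda=2$. Let $(x_0,y)$ be uniform on $\{(0,0),(1,0),(1,14)\}$. For target-independent velocities, replacing $y$ by its conditional mean changes the objective by a constant. The resulting pairs $(0,0)$ and $(1,7)$ have optimal trajectories $0$ and $1+2t$. The velocity $f(x,t)=2x/(1+2t)$ generates both, so it is a minimizer. Its outputs for the pairs $(0,0)$ and $(1,0)$ differ by $3$, while the right side of~\eqref{eq:original} equals $2$.
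\end{proof}

\end{document}
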